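# Global Convergence of Gradient Descent for Restricted and Deep Boltzmann Machines of Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood training of restricted Boltzmann machines (RBMs), a nonconvex problem whose objective involves all $2^n$ states of the $n$ visible units. We prove that polynomial overparameterization suffices for gradient descent (GD) to solve it on every data set. With i.i.d. Gaussian weights, zero biases and $\tilde O(N^2\,\mathrm{poly}(n))$ hidden units, GD with a constant step size fits every distribution supported on $N$ points to Kullback–Leibler divergence $\epsilon$ in $\tilde O(\mathrm{poly}(N,n)/\epsilon)$ iterations. No separation, genericity or generative assumption is placed on the data. A second data-independent initialization lowers the width to $\tilde O(N\,\mathrm{poly}(n))$, and this dependence on $N$ is optimal up to logarithms. At these widths the tangent kernel can have an exponentially large null space. We show that the residual always lies in a sparsity cone on which the kernel is coercive. The analysis extends to deep Boltzmann machines with one wide layer, and to gradients estimated from samples. Our bounds count gradient evaluations or samples, and do not bound the cost of sampling.

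## 1 Introduction

Boltzmann machines are among the oldest generative neural networks, and they have always been trained by following the gradient of the likelihood (Ackley et al., 1985). Hidden units make the likelihood nonconcave, and little is known about when this rule finds a global optimum. The basic case is the restricted Boltzmann machine (Smolensky, 1986). With $n$ visible and $m$ hidden units taking values $\pm1$, it defines the distribution

$$
q_\theta(x)\propto e^{F_\theta(x)},\qquad F_\theta(x)=a^\top x+\sum_{j=1}^m\log\cosh(b_j+w_j^\top x),\qquad x\in\{\pm1\}^n .
$$

Here $\theta=(a,(b_j,w_j)_{j\le m})$ has $P=n+m(n+1)$ coordinates. Let $p$ be supported on at most $N$ points, for example the empirical distribution of $N$ samples. Maximizing the likelihood is the problem

$$
\min_{\theta\in\mathbb R^P}\ \mathcal L(\theta)=\mathrm{KL}(p\,\|\,q_\theta). \tag{1}
$$

Good solutions exist at modest width. Le Roux and Bengio (2008) show that the infimum in (1) is zero when $m\ge N+1$, and Montúfar and Ay (2011) sharpen this count. These solutions are built by hand from the data, so they say nothing about training.

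For feedforward networks, the corresponding gap was closed by proving that GD fits $N$ samples at width polynomial in $N$ (Du et al., 2019; Allen-Zhu et al., 2019). The usual argument needs the tangent kernel to be positive definite on the inputs that enter the loss. In (1), the normalizing constant brings in all $2^n$ states. Positive definiteness, even modulo constants, then requires $P\ge 2^n-1$. A polynomial-width RBM has to suppress exponentially many unobserved states, and it cannot control them separately. This leaves two questions.

**Q1:** *Does randomly initialized GD solve (1) for every data set when the width is polynomial in $N$ and $n$?*

**Q2:** *Can training succeed at a width nearly linear in $N$, as representation does?*

• **Main Results.** Both answers are yes. For i.i.d. Gaussian weights of any fixed variance at most one, width $\tilde O(N^2n^{6+o(1)})$ suffices (Theorem 1). With orthogonal weights and evenly spaced biases, width $\tilde O(Nn^{5+o(1)})$ suffices (Theorem 2), while any method needs $\Omega(N/\log N)$ parameters (Proposition 1). In both theorems all parameters are trained with one constant step size, and one draw of the initialization works for all targets at once. We also prove global convergence for deep Boltzmann machines of any depth whose first hidden layer is wide (Theorem 3), including the sampled learning rule (Corollary 1). To our knowledge, these are the first global convergence guarantees for likelihood training of Boltzmann machines with hidden units that hold for arbitrary data at polynomial width.

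• **Additional Related Work.** RBM training dynamics have been studied by methods of statistical physics (Decelle et al., 2017). Xu, Krzakala and Zdeborová (2025) obtain rigorous high-dimensional asymptotics for a constant number of hidden units and spiked data. Khoo and Pan (2026) study RBMs for variational inference. Their error bound for a one-step gradient scheme involves the supremum norm of the target's log-density, which is infinite for the sparse targets considered here. Contrastive divergence has been analyzed for fully observed exponential families, where the likelihood is concave (Jiang et al., 2018). Bresler et al. (2019) and Goel et al. (2020) learn structured RBMs by algorithms other than GD on (1). Domingo-Enrich et al. (2021) give statistical guarantees for overparameterized shallow energy-based models.

Our proofs work in the lazy regime (Jacot et al., 2018; Chizat et al., 2019). A singular Gram matrix only needs to be coercive on a set containing the residuals. Xu, Wang, Zhao, Ward and Tao (2024) use this principle for matrix factorization, where the set is a subspace. Here it is a cone familiar from sparse recovery (Donoho and Tanner, 2005; Bickel et al., 2009; Rudelson and Zhou, 2013). Table 1 collects the bounds.

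**Table 1.** Guarantees for arbitrary data sets of size $N$. Logarithms and factors $n^{o(1)}$ are omitted, and $k$ is the width of the second hidden layer.

| Result | Method | Initialization | Width $m$ | Iterations |
|---|---|---|---|---|
| Le Roux and Bengio (2008) | explicit construction | none | $N+1$ | no training |
| Theorem 1 | GD | Gaussian (3) | $N^2n^6$ | $mNn^4/\epsilon$ |
| Theorem 2 | GD | flat (4) | $Nn^5$ | $Nn^6/\epsilon$ |
| Theorem 3 (deep) | inexact GD | (7) | $N^3(n+k)^3n^2$ | polynomial |
| Proposition 1 | any | any | at least $N/n$ | n/a |

• **Notations.** We assume $n\ge2$ and $0<\epsilon\le1/3$. Functions on $\{\pm1\}^n$ are vectors in $\mathbb R^{2^n}$, with unnormalized norms. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathrm{TV}(q,\mu)=\frac12\|q-\mu\|_1$. The set $\mathcal P_N$ consists of the distributions with at most $N$ support points. The Jacobian $J_\theta$ has rows $\nabla F_\theta(x)$, so that

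$$
\nabla\mathcal L(\theta)=J_\theta^\top(q_\theta-p).
$$

The letter $C$ denotes a sufficiently large universal constant that may change between occurrences. The notation $\tilde O$ hides powers of $\log(Nn/\epsilon)$, and also of $\log(n+k)$ for deep machines.

## 2 Results for Restricted Boltzmann Machines

We run GD on all parameters:

$$
\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \eta=\frac1{2P}. \tag{2}
$$

Both initializations have a weight scale $\sigma\in(0,1]$. It enters the bounds through

$$
\lambda=\frac1n\exp\Big(-\frac{2\pi\sqrt{\log n}}{\sigma}\Big).
$$

For fixed $\sigma$ we have $\lambda=n^{-1-o(1)}$. The quantity $1/\lambda$ remains polynomial in $n$ whenever $\sigma=\Omega(1/\sqrt{\log n})$.

### 2.1 Gaussian Initialization

We first take

$$
a=0,\qquad b_j=0,\qquad w_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2I_n). \tag{3}
$$

**Theorem 1 (Gaussian initialization).** *Suppose $m\ge CN^2n^4\lambda^{-2}\log^3(m/\epsilon)$. With probability at least $1-e^{-n}$ over (3), the following holds for every $p\in\mathcal P_N$. The iterates (2) satisfy $\mathcal L(\theta_t)\le\epsilon$ for all*

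$$
t\ \ge\ \frac{C\,mNn^3}{\lambda\,\epsilon}.
$$

The expected log-likelihood is then within $\epsilon$ of its maximum over all distributions. Data points may be Hamming neighbors, and their probabilities may be arbitrarily small. The initial model is not assumed to be close to uniform. Its energy is a sum of $m$ random terms with no normalizing factor, and the proof allows fluctuations of order $n\sqrt m$.

### 2.2 Flat Initialization

Those fluctuations cause the second factor of $N$ in Theorem 1. In a feedforward network one can cancel the initial output by pairing units with opposite output weights. An RBM has no such freedom, since every hidden unit enters $F_\theta$ with coefficient $+1$. Instead we arrange the units so that their sum is nearly a multiple of $\|x\|^2$ plus a constant. Such a function is constant on the cube.

Given $M$, put $\ell=\lceil4\log(nM)\rceil$. Draw $w_1,\dots,w_M$ independently from $\mathcal N(0,\sigma^2I_n)$. Complete each $w_j=w_j^{(1)}$ to an orthogonal basis $w_j^{(1)},\dots,w_j^{(n)}$ of vectors of equal length. Set $a=0$ and use one hidden unit for each pair

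$$
(b,w)=\big(s/\ell,\ w_j^{(i)}\big),\qquad j\le M,\quad i\le n,\quad s\in\mathbb Z,\ |s|\le4n\ell^2 . \tag{4}
$$

The width is $m=Mn(8n\ell^2+1)$. No parameters are tied during training.

**Theorem 2 (Nearly linear width).** *Suppose $M\ge CNn^2\lambda^{-1}\log^3(M/\epsilon)$. With probability at least $1-e^{-n}$ over (4), the following holds for every $p\in\mathcal P_N$. The iterates (2) satisfy $\mathcal L(\theta_t)\le\epsilon$ for all*

$$
t\ \ge\ \frac{C\,Nn^5\ell^2\log^2(1/\epsilon)}{\lambda\,\epsilon}.
$$

*In particular, width $m=\tilde O(Nn^4/\lambda)$ suffices.*

A standard counting argument shows that the dependence of the width on $N$ is optimal up to logarithms, even at constant accuracy.

**Proposition 1 (Necessary size).** *Let $N\le2^{n-1}$. If a Boltzmann machine with $P$ parameters can attain $\mathrm{KL}(p\|q_\theta)\le1/32$ for every uniform distribution $p$ on $N$ points, then $P\ge N/(8\log(16eN))$.*

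## 3 Proof Sketch for Convergence Rates

The proof has three steps. We show that near the initialization the gradient controls the total variation error. We use this to find a good solution close to the initialization. Finally, an induction shows that GD stays near that solution until its loss is small. Complete proofs are in the appendices.

For $v\in\mathbb R^{2^n}$, define

$$
G_v(w)=\sum_xv(x)\tanh(w^\top x),\qquad v'(x)=x_1v(x).
$$

For a hidden unit with weight $w$ and zero bias, $G_v(w)$ and $G_{v'}(w)$ are two coordinates of $J_\theta^\top v$. They correspond to the bias and the first weight. At infinite width these coordinates detect every $v$, with an inverse polynomial constant, although there are $2^n$ states.

**Proposition 2 (Population kernel).** *For $w\sim\mathcal N(0,\sigma^2I_n)$ and every $v$,*

$$
\mathbb E\big[G_v(w)^2+G_{v'}(w)^2\big]\ge\lambda\|v\|^2 .
$$

The empirical version cannot hold for all $v$ when $P<2^n$. However, residuals are special: they sum to zero and can be negative only on the data.

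**Lemma 1 (Residual cone).** *Let $q$ be any distribution, $\mu\in\mathcal P_N$ and $v=q-\mu$. Then $\mathrm{TV}(q,\mu)\le\sqrt N\|v\|$. Equivalently, $v$ belongs to*

$$
\mathcal C_N=\{v:\|v\|_1\le2\sqrt N\|v\|\}.
$$

Indeed, $\mathrm{TV}(q,\mu)=\sum_x(\mu(x)-q(x))_+$ has at most $N$ nonzero terms, so Cauchy–Schwarz proves the lemma. On this cone, the required number of units depends only on the logarithm of the number of states.

**Proposition 3 (Restricted singular value).** *Let $w_1,\dots,w_M$ be i.i.d. $\mathcal N(0,\sigma^2I_n)$, with $M\ge3$ and $M\ge CNn\lambda^{-1}\log^3M$. With probability at least $1-e^{-n}/2$,*

$$
\sum_{j=1}^M\big(G_v(w_j)^2+G_{v'}(w_j)^2\big)\ge\frac{M\lambda}{4}\|v\|^2\qquad\text{for all }v\in\mathcal C_N .
$$

### 3.1 Proof Sketch for Gaussian Initialization (Theorem 1)

Call $\theta_0$ **$(\gamma,H)$-regular** if

1. $\|J_{\theta_0}^\top(q-\mu)\|\ge2\gamma\,\mathrm{TV}(q,\mu)$ for all distributions $q$ and all $\mu\in\mathcal P_N$;
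2. $q_{\theta_0}(x)\ge e^{-H}$ for all $x$.

Neither condition mentions the target. Suppose $\theta_0$ contains $M$ zero-bias units satisfying the conclusion of Proposition 3. Then Lemma 1 gives the first condition with

$$
\gamma=\tfrac14\sqrt{M\lambda/N}. \tag{5}
$$

In the next three lemmas, $\theta_0$ is $(\gamma,H)$-regular, $p\in\mathcal P_N$, and

$$
d=n+1,\qquad \Gamma=H+2\log(16/\epsilon),\qquad D=\Gamma/\gamma .
$$

**Lemma 2 (Approximate convexity).** *Let $\|\theta-\theta_0\|\le\gamma/(2d)$. Then $\|J_\theta^\top(q-\mu)\|\ge\gamma\,\mathrm{TV}(q,\mu)$ for all distributions $q$ and all $\mu\in\mathcal P_N$. Moreover, for every $\theta'$,*

$$
\mathcal L(\theta')\ge\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle-\frac d\gamma\,\|\nabla\mathcal L(\theta)\|\,\|\theta'-\theta\|^2 .
$$

To use this inequality we need a nearby point of small loss. Descending $\mathcal L$ itself gives a weak distance bound, because a large KL divergence is compatible with a small total variation distance. We therefore descend the Rényi divergence $\log\sum_xp(x)^2/q_\theta(x)$, as a device in the proof only. Its gradient has the form $J_\theta^\top(q_\theta-\mu)$, where $\mu\in\mathcal P_N$ gives more weight to poorly fitted data. This $\mu$ is far from $q_\theta$ whenever the divergence is large.

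**Lemma 3 (Nearby solution).** *If $D\le\gamma/(2d)$, there is a $\theta_*$ with $\|\theta_*-\theta_0\|\le D$ and $\mathcal L(\theta_*)\le\epsilon/8$.*

The error in Lemma 2 is proportional to the gradient norm. It can therefore be charged to the decrease of $\log\mathcal L$, which telescopes along the trajectory.

**Lemma 4 (Induction).** *Suppose that*

$$
\gamma^2\ge7d\,\Gamma\sqrt{\log(\Gamma/\epsilon)} . \tag{6}
$$

*Then the iterates (2) satisfy $\mathcal L(\theta_t)\le\epsilon$ for all $t\ge16PD^2/\epsilon$.*

It remains to bound $H$. Under (3) the mean of $F_{\theta_0}(x)$ does not depend on $x$, so only its fluctuations matter.

**Lemma 5 (Gaussian energy).** *Under (3), with probability at least $1-e^{-n}/2$, we have $\max F_{\theta_0}-\min F_{\theta_0}\le6n\sqrt m$. Hence one can take $H=7n\sqrt m$.*

Up to logarithms, (6) now reads $m\lambda/N\gtrsim n^2\sqrt m$. This gives the width in Theorem 1.

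**Remark 1.** Comparison with a nearby reference point is a standard technique for wide classifiers (Ji and Telgarsky, 2020). Taheri and Thrampoulidis (2024) combine it with a weak convexity bound proportional to the loss. In our setting the reference point must assign prescribed probabilities to the data and also suppress all other states. Lemma 3 meets both requirements at once.

### 3.2 Proof Sketch for Flat Initialization (Theorem 2)

Initialization (4) contains $M$ independent Gaussian units with zero bias, so (5) still applies. The other units serve to reduce $H$. Summing $\log\cosh(z+s/\ell)$ over the bias grid gives $\ell z^2$ plus a constant, up to an exponentially small error. Summing these squares over an orthogonal basis removes the dependence on $x$.

**Lemma 6 (Flat energy).** *Under (4), with probability at least $1-e^{-n}/2$, we have $\max F_{\theta_0}-\min F_{\theta_0}\le C$. Hence one can take $H=Cn$.*

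Condition (6) becomes $M\lambda/N\gtrsim n^2$ up to logarithms, which is linear in $N$.

## 4 Extension to Deep Boltzmann Machines

A deep Boltzmann machine (Salakhutdinov and Hinton, 2009) has a first hidden layer $h\in\{\pm1\}^m$, a second hidden layer $y\in\{\pm1\}^k$, and possibly further layers, which we collect in $z$. Its visible distribution is $q_\theta\propto e^{F_\theta}$, where

$$
F_\theta(x)=\log\sum_{h,y,z}\exp\Big(a^\top x+\sum_{j=1}^mh_j\,(b_j+w_j^\top x+u_j^\top y)+E_\omega(y,z)\Big).
$$

The function $E_\omega$ contains the biases and pairwise couplings of $(y,z)$. The depth and the widths above the second layer are arbitrary. Let $P$ be the total number of parameters, and let $U$ have rows $u_j^\top$. We initialize with

$$
(a,b,w)\text{ as in (3)},\qquad \|U\|\le3,\qquad \omega\text{ arbitrary}. \tag{7}
$$

For $k\le m$, i.i.d. $\mathcal N(0,1/m)$ entries satisfy the condition on $U$ with high probability. An architecture with one wide layer followed by narrower ones was analyzed for feedforward networks by Nguyen and Mondelli (2020).

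**Theorem 3 (Deep machines and inexact gradients).** *Suppose $m\ge CN^3(n+k)^3\lambda^{-2}\log^3(m/\epsilon)$, and put*

$$
T=\Big\lceil\frac{400\,PN^2}{m\lambda}\Big(7(n+k)\sqrt m+\frac1\epsilon\Big)\Big\rceil .
$$

*With probability at least $1-e^{-n}$ over the $w_j$ in (7), the following holds for every empirical distribution $p$ of $N$ samples. Any sequence with*

$$
\theta_{t+1}=\theta_t-\frac{\hat g_t}{2P},\qquad \|\hat g_t-\nabla\mathcal L(\theta_t)\|\le\frac{\epsilon\sqrt{m\lambda}}{32N}\qquad(t<T) \tag{8}
$$

*satisfies $\min_{t\le T}\mathcal L(\theta_t)\le\epsilon$.*

The hidden units are now dependent given $x$, so the curvature bound behind Lemma 2 is unavailable. The restricted singular value survives, and we use it to bound the length of the trajectory directly. This costs one more factor of $N$.

The tolerance in (8) covers the learning rule of Ackley et al. (1985). Write the joint distribution as proportional to $\exp\langle\theta,\phi\rangle$, where $\phi\in\{\pm1\}^P$ lists the unit values and the products along edges. The rule takes $\hat g_t$ to be the average of $\phi$ over $B$ independent model samples, minus its average over $B$ independent clamped samples. A clamped sample draws $x$ from $p$ and the hidden units from their conditional distribution.

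**Corollary 1 (Sampled learning rule).** *In the setting of Theorem 3, fix $p$ and let $B\ge2048\,PN^2T/(\delta\epsilon^2m\lambda)$. With probability at least $1-e^{-n}-\delta$, the sampled rule attains $\min_{t\le T}\mathcal L(\theta_t)\le\epsilon$. The case $k=0$ covers RBMs.*

## 5 Conclusion and Future Work

At polynomial width, nonconvexity does not prevent GD from maximizing the likelihood of a Boltzmann machine on any data set. For RBMs, a data-independent initialization achieves this at a width nearly linear in the number of data points.

The results concern optimization only. An exact gradient may take exponential time to compute, and Corollary 1 assumes equilibrium samples. We make no claim about Gibbs mixing, contrastive divergence or generalization. We use $\pm1$ units, and GD is not invariant under recoding them as $0/1$. The powers of $n$ are not optimized. It remains open whether i.i.d. Gaussian weights also allow nearly linear width, and whether polynomial width suffices for worst-case data at the scale $\sigma=n^{-1/2}$.

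## Appendix A. Singular Value Bounds

### A.1 Proof of Proposition 2

We use the classical sine transform

$$
\tanh u=\int_0^\infty\nu(t)\sin(tu)\,dt,\qquad \nu(t)=\frac1{\sinh(\pi t/2)}\ge2e^{-\pi t/2}.
$$

For $x,\tilde x\in\{\pm1\}^n$, the Gaussian characteristic function gives

$$
\mathbb E\big[\sin(s\,w^\top x)\sin(t\,w^\top\tilde x)\big]=e^{-\sigma^2n(s^2+t^2)/2}\,\sinh(\sigma^2st\,x^\top\tilde x).
$$

Fix $c\ge0$. The matrix $(e^{c\,x^\top\tilde x})_{x,\tilde x}$ is the $n$-th tensor power of the $2\times2$ matrix with diagonal $e^c$ and off-diagonal $e^{-c}$. Its eigenvalue on the character $\prod_{i\in A}x_i$ is

$$
(2\cosh c)^{n-|A|}(2\sinh c)^{|A|}.
$$

Replacing $c$ by $-c$ multiplies this by $(-1)^{|A|}$. Hence the matrix $(\sinh(c\,x^\top\tilde x))_{x,\tilde x}$ vanishes on even functions. On odd functions its eigenvalues are at least $(2\sinh c)^n=e^{cn}(1-e^{-2c})^n$.

Let $v_{\rm odd}$ be the odd part of $v$. Fubini's theorem applies because $|\sin(tu)|\le t|u|$ and $t\nu(t)$ is integrable. We obtain

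$$
\mathbb E\,G_v(w)^2\ge\|v_{\rm odd}\|^2\int_0^\infty\!\!\int_0^\infty\nu(s)\nu(t)\,e^{-\sigma^2n(s-t)^2/2}\,\big(1-e^{-2\sigma^2st}\big)^n\,ds\,dt .
$$

The integrand is nonnegative. Restrict both variables to $[t_0,t_1]$, where

$$
t_0=\frac1\sigma\sqrt{\frac{\log(2n)}2},\qquad t_1=t_0+\frac1{\sigma\sqrt n}\le\frac{2\sqrt{\log n}}\sigma .
$$

On this square, the Gaussian factor is at least $e^{-1/2}$ and the last factor is at least $(1-\frac1{2n})^n\ge\frac12$. The integral is therefore at least

$$
\frac1{\sigma^2n}\cdot4e^{-\pi t_1}\cdot\frac{e^{-1/2}}2\ \ge\ \lambda .
$$

Thus $\mathbb E\,G_v^2\ge\lambda\|v_{\rm odd}\|^2$. The odd part of $v'$ is $x_1v_{\rm even}$, so $\mathbb E\,G_{v'}^2\ge\lambda\|v_{\rm even}\|^2$. Adding the two bounds proves the claim. ∎

### A.2 Proof of Proposition 3

We use Theorem 1 of Srebro et al. (2010), specialized to the loss $u\mapsto u^2$ and simplified by the AM–GM inequality.

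**Fact.** *Let $\mathcal G$ be a class of functions with values in $[-1,1]$. Let*

$$
\mathfrak R_M=\sup_{w_1,\dots,w_M}\ \mathbb E_\xi\sup_{G\in\mathcal G}\Big|\frac1M\sum_j\xi_jG(w_j)\Big|
$$

*be its worst-case Rademacher complexity. For an i.i.d. sample of size $M\ge3$ and $\delta\le1/2$, with probability at least $1-\delta$, every $G\in\mathcal G$ satisfies*

$$
\mathbb E\,G^2\le\frac2M\sum_jG(w_j)^2+C\Big(\mathfrak R_M^2\log^3M+\frac{\log(1/\delta)}M\Big).
$$

Take $\mathcal G=\{G_v:\|v\|_1\le1\}$. This is the convex hull of the $2^{n+1}$ functions $w\mapsto\pm\tanh(w^\top x)$. Massart's finite class bound gives $\mathfrak R_M^2\le2(n+1)\log2/M$.

Set $\delta=e^{-n}/2$. By homogeneity, on the event of the Fact every $v$ satisfies

$$
\mathbb E\,G_v^2\le\frac2M\sum_jG_v(w_j)^2+\frac{C_1n\log^3M}M\,\|v\|_1^2
$$

for a universal $C_1$. For $v\in\mathcal C_N$ we have $\|v'\|_1^2=\|v\|_1^2\le4N\|v\|^2$. Adding the inequalities for $v$ and $v'$, and using Proposition 2, gives

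$$
\lambda\|v\|^2\le\frac2M\sum_j\big(G_v(w_j)^2+G_{v'}(w_j)^2\big)+\frac{8C_1Nn\log^3M}M\|v\|^2 .
$$

The hypothesis on $M$ makes the last term at most $\lambda\|v\|^2/2$. ∎

## Appendix B. Missing Proofs for Gaussian Initialization

### B.1 Auxiliary Lemma

**Lemma 7.** *For any Boltzmann machine with $P$ parameters, $\nabla\mathcal L$ is $P$-Lipschitz and $\|\nabla\mathcal L\|^2\le2P\mathcal L$. The iterates (2) satisfy*

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2 .
$$

*Proof.* With the statistics $\phi\in\{\pm1\}^P$ of Section 4,

$$
\nabla^2\mathcal L=\mathrm{Cov}_\theta(\phi)-\mathbb E_{x\sim p}\,\mathrm{Cov}_\theta(\phi\mid x).
$$

Both terms lie between $0$ and $PI$, so their difference has norm at most $P$. Consequently,

$$
\mathcal L(\theta-\alpha\nabla\mathcal L(\theta))\le\mathcal L(\theta)-\alpha(1-P\alpha/2)\|\nabla\mathcal L(\theta)\|^2 .
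$$

Taking $\alpha=1/P$ and using $\mathcal L\ge0$ gives the gradient bound. Taking $\alpha=\eta$ gives the descent bound. ∎

### B.2 Proof of Lemma 2

For an RBM, $\nabla^2F_\theta(x)$ is block diagonal. Its nonzero blocks are $\mathrm{sech}^2(b_j+w_j^\top x)\,(1,x)(1,x)^\top$, so its norm is at most $d$. For $v=q-\mu$, it follows that

$$
\|(J_\theta-J_{\theta_0})^\top v\|\le d\,\|\theta-\theta_0\|\,\|v\|_1\le\gamma\,\mathrm{TV}(q,\mu).
$$

Together with regularity, this proves the first claim.

As a function of the vector $F$, the loss equals $\log\sum_xe^{F(x)}-\langle p,F\rangle$ plus a constant. This function is convex, and its gradient at $F_\theta$ is $v=q_\theta-p$. Convexity and Taylor's theorem give

$$
\begin{aligned}
\mathcal L(\theta')&\ge\mathcal L(\theta)+\langle v,F_{\theta'}-F_\theta\rangle\\
&\ge\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle-\tfrac d2\|v\|_1\|\theta'-\theta\|^2 .
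\end{aligned}
$$

By the first claim, $\frac12\|v\|_1\le\|\nabla\mathcal L(\theta)\|/\gamma$. ∎

### B.3 Proof of Lemma 3

Define

$$
\Psi(\theta)=\log\sum_x\frac{p(x)^2}{q_\theta(x)}=\log\sum_xe^{F_\theta(x)}+\log\sum_xp(x)^2e^{-F_\theta(x)} .
$$

Jensen's inequality gives $\mathcal L\le\Psi$, and regularity gives $\Psi(\theta_0)\le H$. If $\Psi(\theta_0)\le\epsilon/8$, take $\theta_*=\theta_0$. Otherwise we proceed as follows.

Differentiating,

$$
\nabla\Psi(\theta)=J_\theta^\top(q_\theta-\mu_\theta),\qquad \mu_\theta(x)=e^{-\Psi(\theta)}\frac{p(x)^2}{q_\theta(x)} .
$$

The distribution $\mu_\theta$ has the same support as $p$, so it lies in $\mathcal P_N$. Furthermore,

$$
\mathrm{TV}(q_\theta,\mu_\theta)=1-\sum_x\min(q_\theta,\mu_\theta)\ge1-\sum_x\sqrt{q_\theta\mu_\theta}=1-e^{-\Psi(\theta)/2}.
$$

Where $\Psi>0$, let $\Phi=2\log(e^{\Psi/2}-1)$. Then $\nabla\Phi=\nabla\Psi/(1-e^{-\Psi/2})$. By Lemma 2, $\|\nabla\Phi\|\ge\gamma$ on the compact set

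$$
\{\theta:\|\theta-\theta_0\|\le D,\ \Psi(\theta)\ge\epsilon/8\}.
$$

Follow the curve $\dot\theta=-\nabla\Phi/\|\nabla\Phi\|$ from $\theta_0$. The vector field is smooth near this set and has unit speed. The curve therefore exists until $\Psi$ reaches $\epsilon/8$ or the time reaches $D$.

Suppose $\Psi>\epsilon/8$ throughout $[0,D]$. Since $\Phi(\theta_0)\le H$, at time $D$ we have

$$
\Phi\le H-\gamma D=2\log(\epsilon/16).
$$

But $\Phi\ge2\log(\Psi/2)>2\log(\epsilon/16)$, a contradiction. Hence the curve reaches a point with $\mathcal L\le\Psi\le\epsilon/8$ within distance $D$. ∎

### B.4 Proof of Lemma 4

Since $\log(\Gamma/\epsilon)\ge1$, condition (6) gives

$$
\frac{dD}\gamma\le\frac1{7\sqrt{\log(\Gamma/\epsilon)}}\le\frac17 . \tag{9}
$$

In particular $3D\le\gamma/(2d)$, and Lemma 3 provides $\theta_*$. Write

$$
\mathcal L_t=\mathcal L(\theta_t),\qquad g_t=\|\nabla\mathcal L(\theta_t)\|,\qquad r_t=\|\theta_t-\theta_*\|.
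$$

By Lemma 7, $\mathcal L_t$ is nonincreasing. Also $\mathcal L_0\le H\le\Gamma$. We prove by induction that every $t$ with $\mathcal L_t>\epsilon$ satisfies

$$
r_t^2+\frac\eta2\sum_{s<t}\mathcal L_s\le4D^2 . \tag{10}
$$

For $t=0$ this follows from $r_0\le D$. Now let $\mathcal L_t>\epsilon$ and $s<t$. Then $\mathcal L_s>\epsilon$, so the induction hypothesis gives $r_s\le2D$. Thus $\|\theta_s-\theta_0\|\le3D$, and Lemma 2 applies at $\theta_s$.

Put $A=8dD^2/\gamma$. Expanding the update and applying Lemma 2 with $\theta'=\theta_*$,

$$
r_{s+1}^2\le r_s^2-2\eta\big(\mathcal L_s-\epsilon/8\big)+\eta Ag_s+\eta^2g_s^2 .
$$

Lemma 7 gives $\eta^2g_s^2\le\eta\mathcal L_s$. We also have $\epsilon<\mathcal L_s$ and $Ag_s\le\mathcal L_s/4+A^2g_s^2/\mathcal L_s$. Therefore

$$
r_{s+1}^2\le r_s^2-\frac\eta2\mathcal L_s+A^2\,\frac{\eta g_s^2}{\mathcal L_s}.
$$

By the descent bound in Lemma 7,

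$$
\frac{\eta g_s^2}{\mathcal L_s}\le2\,\frac{\mathcal L_s-\mathcal L_{s+1}}{\mathcal L_s}\le2\log\frac{\mathcal L_s}{\mathcal L_{s+1}} .
$$

Summing over $s<t$ and using (9),

$$
r_t^2+\frac\eta2\sum_{s<t}\mathcal L_s\le D^2+128D^2\Big(\frac{dD}\gamma\Big)^2\log\frac\Gamma\epsilon\le\Big(1+\frac{128}{49}\Big)D^2\le4D^2 .
$$

This proves (10). Consequently, $\mathcal L_t>\epsilon$ implies $t<8D^2/(\eta\epsilon)=16PD^2/\epsilon$. ∎

### B.5 Proof of Lemma 5

For every $x$, the variable $w_j^\top x$ has law $\mathcal N(0,\sigma^2n)$. Thus $\mathbb E F_{\theta_0}(x)$ does not depend on $x$. As a function of the standard Gaussian vector $(w_j/\sigma)_j$, the value $F_{\theta_0}(x)$ is $\sqrt{mn}$-Lipschitz. Gaussian concentration and a union bound give

$$
\Pr\Big(\max_x|F_{\theta_0}(x)-\mathbb EF_{\theta_0}(x)|>3n\sqrt m\Big)\le2^{n+1}e^{-9n/2}\le\frac{e^{-n}}2 .
$$

Finally, $q_{\theta_0}(x)\ge2^{-n}\exp(\min F_{\theta_0}-\max F_{\theta_0})$ for every $x$. ∎

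### B.6 Proof of Theorem 1

The width assumption implies the hypothesis of Proposition 3 with $M=m$. Combining that proposition with Lemma 5, we find that with probability at least $1-e^{-n}$ the initialization is regular with

$$
\gamma^2=\frac{m\lambda}{16N},\qquad H=7n\sqrt m .
$$

This event does not depend on $p$. The width assumption also gives $\log(1/\epsilon)\le\sqrt m$ and $n\le\sqrt m$. Hence $\Gamma=O(n\sqrt m)$ and $\log(\Gamma/\epsilon)=O(\log(m/\epsilon))$.

Condition (6) therefore follows from $\sqrt m\ge CNn^2\lambda^{-1}\sqrt{\log(m/\epsilon)}$, which holds by assumption. Since $P=O(mn)$, the iteration bound of Lemma 4 is

$$
\frac{16P\Gamma^2}{\gamma^2\epsilon}=O\Big(\frac{mNn^3}{\lambda\epsilon}\Big).\qquad∎
$$

## Appendix C. Missing Proofs for Flat Initialization

### C.1 Proof of Lemma 6

By Gaussian concentration, with probability at least $1-e^{-n}/2$,

$$
\|w_j\|\le\sqrt n+\sqrt{2(n+\log(2M))}\qquad\text{for all }j\le M.
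$$

On this event, $|x^\top w_j^{(i)}|\le n+n\sqrt{2+\ell}\le3n\ell$ for all $i,j,x$.

Let $\psi(z)=\sum_{|s|\le4n\ell^2}\log\cosh(z+s/\ell)$. This function is even, and

$$
F_{\theta_0}(x)=\sum_{j\le M}\sum_{i\le n}\psi\big(x^\top w_j^{(i)}\big).
$$

The Fourier transform of $\mathrm{sech}^2$ is $\xi\mapsto\pi\xi/\sinh(\pi\xi/2)$, with value $2$ at zero. Poisson summation gives, for every real $z$,

$$
\Big|\sum_{s\in\mathbb Z}\mathrm{sech}^2(z+s/\ell)-2\ell\Big|\le2\ell\sum_{r\ge1}\frac{2\pi^2r\ell}{\sinh(\pi^2r\ell)}\le Ce^{-\ell}.
$$

For $|z|\le3n\ell$, the bound $\mathrm{sech}^2u\le4e^{-2|u|}$ shows that the terms with $|s|>4n\ell^2$ sum to at most

$$
8e^{-2n\ell}\sum_{r\ge1}e^{-2r/\ell}\le4\ell e^{-2n\ell}\le Ce^{-\ell}.
$$

Hence $|\psi''(z)-2\ell|\le Ce^{-\ell}$ on this interval. Integrating twice and using $\psi'(0)=0$,

$$
|\psi(z)-\psi(0)-\ell z^2|\le Cn^2\ell^2e^{-\ell}.
$$

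Orthogonality gives $\sum_i(x^\top w_j^{(i)})^2=n\|w_j\|^2$ for every $x$ in the cube. Therefore $F_{\theta_0}$ differs from a constant by at most $CMn^3\ell^2e^{-\ell}$. This is $O(1)$, because $\ell^2e^{-\ell}\le Ce^{-3\ell/4}\le C(nM)^{-3}$. The bound on $H$ follows as in Lemma 5. ∎

### C.2 Proof of Theorem 2

Apply Proposition 3 to the $M$ units with $i=1$ and $s=0$. Together with Lemma 6, this shows that with probability at least $1-e^{-n}$ the initialization is regular with $\gamma^2=M\lambda/(16N)$ and $H=O(n)$.

Then $\Gamma=O(n\log(1/\epsilon))$ and $\log(\Gamma/\epsilon)=O(\log(M/\epsilon))$. Condition (6) follows from $M\ge CNn^2\lambda^{-1}\log^{3/2}(M/\epsilon)$, which holds by assumption. Since $P=O(Mn^3\ell^2)$, Lemma 4 gives the iteration bound

$$
\frac{16P\Gamma^2}{\gamma^2\epsilon}=O\Big(\frac{Nn^5\ell^2\log^2(1/\epsilon)}{\lambda\epsilon}\Big).\qquad∎
$$

### C.3 Proof of Proposition 1

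We may assume $P\le N$. Fix $N$ disjoint pairs of states $(x^i,\tilde x^i)$. Choosing one state from each pair defines $2^N$ uniform targets.

Suppose $\mathrm{KL}(p\|q_\theta)\le1/32$ for one of them. Pinsker's inequality gives $\|p-q_\theta\|_1\le1/4$. A pair in which $q_\theta$ does not strictly prefer the chosen state contributes at least $1/N$ to this norm. Hence the sign vector

$$
\big(\mathrm{sign}(q_\theta(x^i)-q_\theta(\tilde x^i))\big)_{i\le N}
$$

disagrees with the choice in at most $N/4$ places. By Hoeffding's inequality, one sign vector can serve at most a fraction $e^{-N/8}$ of the targets. At least $e^{N/8}$ sign vectors must therefore occur.

Put $\tau_r=e^{\theta_r}$. Up to a positive factor independent of $x$, the probability $q_\theta(x)$ is the sum over hidden states of $\prod_r\tau_r^{1+\phi_r}$. This is a polynomial of degree at most $2P$.

Warren's bound, in the form given by Goldberg and Jerrum (1995), states that $N\ge P$ polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta N/P)^P$ sign vectors in $\{-1,0,1\}^N$. Thus $(16eN)^P\ge e^{N/8}$. ∎

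## Appendix D. Missing Proofs for Section 4

### D.1 Proof of Theorem 3

Write $w_j^0$ and $U_0$ for the initial weights. We work on the events of Proposition 3, with $M=m$, and of Lemma 5. Put

$$
H=7(n+k)\sqrt m,\qquad \beta=\frac{\sqrt{m\lambda}}{8N},\qquad R=\frac4\beta\Big(H+\log\frac1\epsilon\Big).
$$

The width assumption gives $\log(1/\epsilon)\le\sqrt m$, so $R=O(N(n+k)/\sqrt\lambda)$. Using the width assumption again,

$$
3\sqrt{N(n+k+1)}\,(R+3)\le\tfrac14\sqrt{m\lambda}. \tag{11}
$$

**Initial loss.** Sum out $h$. The function $\log\cosh$ is $1$-Lipschitz, and $\|U_0y\|_1\le3\sqrt{mk}$ for every $y$. Up to an additive constant, $F_{\theta_0}(x)$ is therefore within $3\sqrt{mk}$ of $\sum_j\log\cosh(x^\top w_j^0)$. Lemma 5 gives

$$
\mathcal L(\theta_0)\le n\log2+6n\sqrt m+6\sqrt{mk}\le H .
$$

**Gradient lower bound.** Let $\|\theta-\theta_0\|\le R$. Conditioning on $y$ gives

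$$
\frac{\partial F_\theta(x)}{\partial b_j}=\mathbb E_\theta\big[\tanh(b_j+w_j^\top x+u_j^\top y)\mid x\big],\qquad \frac{\partial F_\theta(x)}{\partial w_{j1}}=x_1\frac{\partial F_\theta(x)}{\partial b_j}.
$$

Define $e(x)\in\mathbb R^m$ by $e_j(x)=\partial F_\theta(x)/\partial b_j-\tanh(x^\top w_j^0)$. Since $\tanh$ is $1$-Lipschitz, Jensen's inequality gives

$$
\|e(x)\|\le R\sqrt{n+k+1}+\max_y\|U_0y\|\le(R+3)\sqrt{n+k+1}.
$$

Let $v=q_\theta-p$, which lies in $\mathcal C_N$ by Lemma 1. Keep only the coordinates $b_j$ and $w_{j1}$ of the gradient. Proposition 3 and (11) yield

$$
\|\nabla\mathcal L(\theta)\|\ge\tfrac12\sqrt{m\lambda}\,\|v\|-\sqrt2\,\|v\|_1\max_x\|e(x)\|\ge\tfrac14\sqrt{m\lambda}\,\|v\| .
$$

We claim that $\|v\|\ge\min(\mathcal L(\theta),1)/(2N)$. This is immediate if $\|v\|\ge1/(2N)$. Otherwise $q_\theta\ge p/2$, because every nonzero value of $p$ is at least $1/N$. On the support of $p$ we then have

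$$
p\log\frac p{q_\theta}\le\frac p{q_\theta}(p-q_\theta)\le2(p-q_\theta)_+ .
$$

Summing gives $\mathcal L(\theta)\le2\sqrt N\|v\|$, which proves the claim. Hence

$$
\|\nabla\mathcal L(\theta)\|\ge\beta\min(\mathcal L(\theta),1)\qquad\text{whenever }\|\theta-\theta_0\|\le R. \tag{12}
$$

**One step.** Write $\mathcal L_s=\mathcal L(\theta_s)$, $g_s=\|\nabla\mathcal L(\theta_s)\|$ and $\eta=1/(2P)$. Suppose that $s<T$, $\mathcal L_s>\epsilon$ and $\|\theta_s-\theta_0\|\le R$. By (12), the error in (8) is at most $\beta\epsilon/4\le g_s/4$. Smoothness gives

$$
\mathcal L_s-\mathcal L_{s+1}\ge\eta\Big(\frac34-\frac{25}{64}\Big)g_s^2\ge\frac\eta3g_s^2 .
$$

The step has length at most $\frac54\eta g_s$. Combining these two bounds with (12),

$$
\|\theta_{s+1}-\theta_s\|\le\frac4\beta\cdot\frac{\mathcal L_s-\mathcal L_{s+1}}{\min(\mathcal L_s,1)},\qquad \frac{\eta\beta^2}3\le\frac{\mathcal L_s-\mathcal L_{s+1}}{\min(\mathcal L_s,1)^2}. \tag{13}
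$$

**Induction.** Suppose, for a contradiction, that $\mathcal L_t>\epsilon$ for all $t\le T$. If $\theta_0,\dots,\theta_{t-1}$ lie within distance $R$ of $\theta_0$, then the loss decreases up to time $t$. The first inequality in (13) gives

$$
\|\theta_t-\theta_0\|\le\frac4\beta\int_\epsilon^H\frac{du}{\min(u,1)}\le R .
$$

By induction, (13) holds for every $s<T$. Summing its second inequality,

$$
T\le\frac3{\eta\beta^2}\int_\epsilon^H\frac{du}{\min(u,1)^2}\le\frac{384\,PN^2}{m\lambda}\Big(H+\frac1\epsilon\Big).
$$

This contradicts the definition of $T$. ∎

### D.2 Proof of Corollary 1

Given the past, $\hat g_t$ is an unbiased estimate of $\nabla\mathcal L(\theta_t)$. Since $\|\phi\|^2=P$, its mean squared error is at most $2P/B$. By Markov's inequality, the error bound in (8) fails at a given step with probability at most

$$
\frac{2P}B\cdot\frac{1024N^2}{\epsilon^2m\lambda}\le\frac\delta T .
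$$

A union bound over the $T$ steps, followed by Theorem 3, completes the proof. ∎
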